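# Federated U-statistics of any degree cost as much as their hardest pairwise restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, the optimal trade-off between mean squared error and total communication for privately computing a U-statistic in a federation. The result holds for every bounded kernel of every fixed degree. Averaging all but two arguments of a kernel gives a matrix, which we call a restriction. If $S$ parties hold $n$ records and exchange $B$ bits, with $S\ll B\ll n$, the optimal error is $S\,a_{B/S}/B^2+1/n^2$, where $a_D$ is the worst rank-$D$ approximation error of a restriction. Thus interactions among three or more records never cost more than the hardest interaction between two. The proof bounds the distance of a tensor from low slice rank in terms of its restrictions, and learns such an approximation from nearly linearly many samples. For every nontrivial rank statistic, the optimal error is $S^2/B^3+1/n^2$, whereas sampling tuples gives $1/B+1/n^2$.

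## 1 Introduction

Given a symmetric kernel $f:X^k\to[0,1]$ and records $x_1,\dots,x_n$, the U-statistic of degree $k$ is
$$U_f=\binom nk^{-1}\sum_{i_1<\dots<i_k}f(x_{i_1},\dots,x_{i_k}).$$
Kendall's $\tau$ has degree 2, the Bergsma–Dassios statistic has degree 4, and Hoeffding's independence statistic has degree 5.

Sinh and Ramon [1] ask how to balance mean squared error (MSE) against total communication when the records are distributed and the output must be differentially private (DP). Their protocol securely evaluates $f$ on a random set $E$ of tuples. It has error $O(1/|E|+1/(n\epsilon)^2)$, and its cost grows linearly in $|E|$. They present it with one record per party and note that parties can be merged. We ask what the best possible trade-off is for a given kernel, and how the degree affects it.

Let $S\ge2$ parties hold $n/S$ records each, from a finite set $X$. Let $\mathcal E_f(B)$ be the least worst-case MSE of a protocol that exchanges at most $B$ bits and has an $(\epsilon,\delta)$-DP output. A *restriction* of $f$ is a matrix
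$$M(x,y)=\mathbb E_{x_3\sim q_3,\dots,x_k\sim q_k}\,f(x,y,x_3,\dots,x_k),$$
where the $q_i$ are distributions on $X$. Define
$$a_D(f)=\sup_{M,\mu,\nu}\ \min_{\operatorname{rank}A\le D}\ \mathbb E_{x\sim\mu,\,y\sim\nu}\big(M(x,y)-A(x,y)\big)^2,$$
with the supremum over restrictions $M$ and distributions $\mu,\nu$. Put $\ell=\lceil\log_2(n|X|/\delta)\rceil$.

**Theorem 1.1.** *Fix $k\ge2$ and $\epsilon\in(0,1]$. There is a constant $c$ such that the following holds with $\Lambda=c\ell^{c}$. Let $f$ be any kernel, scaled so that $\min f=0$ and $\max f=1$. Let $0<\delta\le1/10$ and $1\le D\le n$. Then*
$$\mathcal E_f(\Lambda SD)\ \le\ \Lambda\,\frac{a_D(f)}{SD^2}+\frac{c}{n^2}.$$
*If $\Lambda SD\le n$, then also*
$$\mathcal E_f(SD)\ \ge\ \frac1\Lambda\,\frac{a_{\Lambda D}(f)}{SD^2}+\frac1{cn^2}.$$

Up to logarithms, this covers every budget between one bit per party and sending all the records. Since $a_D(f)$ is a supremum over kernels of degree 2, the hardest restriction determines the whole trade-off.

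### 1.1 Related works

Sampling tuples goes back to Blom [2]. It underlies [1] and the two-party protocol of Bell et al. [3]. Ghazi et al. [4] characterize the error of degree-2 statistics under non-interactive local DP, where the obstacle is noise rather than communication.

The closest work is that of Gopalan, Meka, Raghavendra, Singhal and Wigderson [5], on two parties and degree 2 without privacy. Their debiasing protocol reaches error $\alpha$ with $\tilde O(1/\alpha)$ bits. They prove spectral lower bounds, and tight bounds for particular kernels, including $\tilde\Theta(\alpha^{-2/3})$ for equality and comparison. Our correction step and our lower bound develop their ideas, and the substance of Theorem 1.1 is the case $k\ge3$. For particular higher-degree quantities such as frequency moments, tight bounds with multiplicative error are known [6]. We know of no earlier characterization covering all kernels of degree at least 3.

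Slice rank is due to Tao [7]. Theorem A.3 is a robust, higher-order relative of Flanders' theorem on spaces of low-rank matrices [8]. Its key inequality was suggested by monogamy of entanglement [9, 10]. We also use multiplicative weights as in [11], and a variance-controlled rounding in the style of [12, 13].

### 1.2 Contributions

- **Structure.** If all restrictions of a tensor have rank-$D$ error at most $a$, then under any product distribution the tensor is within squared distance $\tilde O(D^{k-2}a)$ of slice rank $\tilde O(D)$ (Theorem A.3). Flattening the tensor into a matrix does not suffice. For $x_2,\dots,x_k\in[D]$, the tensor $\mathbb I[x_1=(x_2,\dots,x_k)]$ has restrictions of rank at most $D$ and a flattening of rank $D^{k-1}$.
- **Learning.** Such an approximation can be found from $\tilde O(D)$ conditional samples of the unknown data distribution (Proposition 3.1), even when the error lies on tuples that the samples miss.
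- **Optimal protocol.** These results give the upper bound of Theorem 1.1, which we match for every kernel.

Section 2 fixes notation, Section 3 gives the protocol, and Section 4 its properties. Section 5 evaluates the bound on examples. The appendices contain the remaining proofs.

## 2 Background

**Notations.** Constants may depend on $k$ and $\epsilon$, and $\tilde O$ hides factors $\ell^{O(1)}$. Party $s$ has empirical distribution $p_s$, and $p=\frac1S\sum_sp_s$. For a signed measure $v$ we write $v(g)=\sum_xv(x)g(x)$.

A tensor $T:X^j\to\mathbb R$ extends multilinearly to signed measures. Its arguments are called *slots*, and inserting a measure into a slot is called *contracting* it. We put $F(p)=f(p,\dots,p)$, so that $|U_f-F(p)|\le k^2/n$. All projections are orthogonal.

**Low-rank approximation.** The *rank-$r$ error* of a matrix under $\mu\times\nu$ is its squared $L_2(\mu\times\nu)$ distance from the matrices of rank at most $r$. A tensor has *slice rank* at most $r$ if it is a sum of $r$ terms $\phi(x_i)\psi(x_{-i})$, where the slot $i$ may vary between terms.

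We call $T$ *$(r,a)$-simple* if $|T|\le1$ and the following holds. Contracting all but two slots with signed measures of $\ell_1$ norm at most 1 always gives a matrix whose rank-$r$ error is at most $a$ under every $\mu\times\nu$. Contractions of a simple tensor with such measures are simple.

Splitting measures into positive and negative parts shows that $f$ is $(2^kD,a)$-simple with
$$a=a_D(f)+2^{-3\ell}.$$
We always assume $a\ge2^{-3\ell}$ and $r\le2^{O(\ell)}$.

**Communication.** The parties and an aggregator without input use point-to-point channels, and every bit is counted. A participant's next action is determined by its input, its coins and its local transcript. Local computation is free. The lower bound allows shared coins and any number of rounds.

**Differential privacy.** An output $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(x)\in O]\le e^\epsilon\Pr[\mathcal A(x')\in O]+\delta$ for all events $O$ and all datasets $x,x'$ differing in one record.

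**Random signs.** Let $\sigma$ be a uniform sign vector. We use two known facts.

- **(F1)** A polynomial $g$ of degree at most $k$ satisfies $\mathbb E|g(\sigma)|\ge e^{-k}(\mathbb Eg(\sigma)^2)^{1/2}$ [14, Theorem 9.22].
- **(F2)** For a projection $P$ of rank $r$ and any vector $y$, $\Pr[\|P\sigma-y\|<\sqrt r/2]\le2e^{-\Omega(r)}$ [15, Corollary 2.4].

## 3 Proposed protocol

**Threat model.** As in [1], the adversary is static and semi-honest, and a constant fraction of the parties is honest. We first describe the messages in the clear, and encrypt them in Section 4.

**Functionalities.** The protocol uses two subroutines. A *query* names a set $Z\subseteq X$, determined by earlier answers. It returns $p(Z)$ and, if this is positive, $\tilde O(r)$ independent samples from $p(\cdot\mid Z)$.

**Proposition 3.1 (Learning).** *Let $T$ be a known $(r,a)$-simple tensor of order $2\le j\le k$. With $\tilde O(1)$ queries one finds, with any prescribed constant probability below 1, a tensor $L$ of slice rank $\tilde O(r)$ such that*
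$$\mathbb E_{p^{\otimes j}}(T-L)^2=\tilde O(r^{j-2}a).$$

**Lemma 3.2 (Rounding).** *Let $q$ be a nonnegative measure of mass at most 1. Let $\Phi$ be an $r$-dimensional space of functions on $X$ containing the constants. There is a random nonnegative measure $\tilde q$, supported on $O(r+\ell D)$ points, such that $\mathbb E\tilde q=q$, $\tilde q(\phi)=q(\phi)$ for all $\phi\in\Phi$, and*
$$\mathbb E\big(\tilde q(g)-q(g)\big)^2\le q(g^2)/D\quad\text{for every }g.$$

They are proved in Appendices B and C.

> **Protocol $\mathsf{Est}(T)$.** The input is a public tensor $T$ of order $j$. The output estimates $T(p,\dots,p)$.
>
> If $j=0$, return $T$. If $j=1$, each party sends $T(p_s)$ and the aggregator returns the average. Otherwise:
>
> 1. *Learning phase.* Find $L$ by Proposition 3.1, announcing all answers. Let $\Phi$ be spanned by the constants and the one-variable factors of $L$.
> 2. *Rounding phase.* Independently for each $i\in[j]$, every party rounds $p_s$ by Lemma 3.2 and sends the result. Let $\tilde p_i$ be the average over the parties. The aggregator rounds $\tilde p_i$ again and announces the result $\bar p_i$.
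> 3. *Correction phase.* For each nonempty $J\subseteq[j]$, let $T_J$ be $T$ contracted with $\bar p_i$ in the slots $i\in J$. Run $\mathsf{Est}(T_J)$.
> 4. *Aggregation phase.* Return
> $$T(\tilde p_1-\bar p_1,\dots,\tilde p_j-\bar p_j)-\sum_{J\ne\emptyset}(-1)^{|J|}\,\mathsf{Est}(T_J).$$

**Main protocol.** Run $\mathsf{Est}(f)$ independently $O(\ell)$ times, and let $\hat U$ be the median, clipped to $[0,1]$. Release $\hat U$ plus Laplace noise of scale $(k/n+2\alpha)/\epsilon$, where $\alpha$ is the bound in (1) below.

## 4 Properties

**Correctness and utility.** Every tensor in the recursion is $(2^kD,a)$-simple, and there are $O(1)$ calls. If $\tilde p_i$ were replaced by $p$ and the recursive calls were exact, Phase 4 would return $T(p,\dots,p)$ by multilinearity.

Put $u_i=p-\tilde p_i$ and $v_i=\tilde p_i-\bar p_i$. The error introduced by one call is therefore
$$T(u_1+v_1,\dots,u_j+v_j)-T(v_1,\dots,v_j).$$
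All $u_i$ and $v_i$ vanish on $\Phi$, so we may replace $T$ by $T-L$ here.

Given Phase 1, the pairs $(u_i,v_i)$ are independent. Since the parties round independently and without bias,
$$\mathbb E\,u_i(g)^2\le\frac{p(g^2)}{SD},\qquad \mathbb E\,v_i(g)^2\le\frac{p(g^2)}D.$$
Expand the error and apply these bounds one slot at a time. Each term contains some $u_i$, so its second moment is at most
$$\frac{\mathbb E_{p^{\otimes j}}(T-L)^2}{SD^j}=\tilde O\Big(\frac a{SD^2}\Big).$$
Markov's inequality and the median now give, except with probability $2^{-3\ell}$,
$$|\hat U-U_f|\le\alpha:=\tilde O\big(\sqrt{a/(SD^2)}\big)+k^2/n.\tag{1}$$
Since $\ell^{O(1)}2^{-3\ell}=O(n^{-2})$, the released value has the MSE claimed in Theorem 1.1.

**Communication complexity.** To answer a query, each party sends its number of records in $Z$ and $\tilde O(D)$ samples of those records. The aggregator combines them into independent samples from $p(\cdot\mid Z)$ and announces these. All measures sent in Phase 2 have $\tilde O(D)$ atoms.

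Real numbers are rounded down to $O(\ell)$ bits. This preserves the variance bound for $v_i$, and because $|T|\le1$, the discarded mass changes each term by at most $2^{-5\ell}$. Each party thus sends and receives $\tilde O(D)$ bits. We pad all loops and messages, aborting a run that exceeds its budget, so that the schedule is fixed.

**Privacy.** Run the protocol on adjacent datasets with the same coins. Except with probability $2\cdot2^{-3\ell}\le\delta$, both runs satisfy (1), and their values of $\hat U$ differ by at most $k/n+2\alpha$. The Laplace noise then gives $(\epsilon,\delta)$-DP, even if all the other coins are revealed. This proves the upper bound of Theorem 1.1.

**Security.** Assume compact fully homomorphic encryption in which evaluated ciphertexts are statistically close to fresh ones [16, 17]. With security parameter $\lambda$, a random committee of $\min(S,O(\lambda))$ parties contains an honest member except with negligible probability.

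The committee uses the GMW protocol [18] to generate a public key and additive shares of the secret key. All participants then compute their messages homomorphically. Finally, the committee decrypts $\hat U$ and adds the noise inside a second GMW execution.

Apart from the output and its own inputs and coins, the adversary sees the public key, random shares, and ciphertexts on a fixed schedule. Honest ciphertexts can be replaced by fresh encryptions, and then by encryptions of zero. This standard compilation multiplies the communication by $\mathrm{poly}(\lambda,\ell)$.

**Optimality.** Appendix D proves the lower bound of Theorem 1.1. It does not assume that the messages are protected.

## 5 Comparison

The table shows the MSE at budget $B$, in the range of Theorem 1.1. It omits logarithms and the common term $1/n^2$. The domains are assumed large, as specified in Appendix E, where the entries are derived.

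| Kernel of degree $k$ | $a_D$ | Bound from sampling tuples [1] | Optimal MSE |
|---|---|---|---|
| Worst bounded kernel | $1$ | $1/B$ | $S/B^2$ |
| Any nontrivial rank kernel | $1/D$ | $1/B$ | $S^2/B^3$ |
| $\mathbb I[x_1=\dots=x_k]$ | $D^{3-2k}$ | $1/B$ | $S^{2k-2}/B^{2k-1}$ |

A *rank kernel* on $[u]^d$ is a fixed rule that depends only on the relative order of its arguments in each of the $d$ coordinates. It is *nontrivial* if it is not constant on tuples without ties. The three statistics named in the introduction and all permutation pattern densities are examples.

For every such statistic and $S\le\sqrt n$, reaching the central-DP error $O(1/n^2)$ takes $\tilde\Theta((Sn)^{2/3})$ bits, whatever the degree. The guarantee of [1] reaches this error only at $|E|$ of order $n^2$.

## 6 Conclusion

The accuracy–communication trade-off of a private federated U-statistic is determined by the low-rank approximability of its pairwise restrictions.

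The result concerns communication only. Our local computations are not efficient, the power of $\ell$ grows quickly with $k$, and the secure version needs stronger cryptography than [1]. The two bounds are informative when each party holds more than polylogarithmically many records. An efficient implementation and the exact dependence on small $\epsilon$ remain open.

## Appendix A. From restrictions to slice rank

Let $H=\bigotimes_{i\in N}H_i$ be a product of finite-dimensional real Hilbert spaces, with $2\le|N|\le k$. An operator on $H_i$ acts on $H$ in slot $i$, so operators in different slots commute.

The first lemma concerns projections that are chosen after seeing a random signed sum, but capture little of its individual terms. Their captured fractions of the sum add up to at most about 1.

**Lemma A.1.** *Let $R_1,\dots,R_m\in H$ satisfy $\sum_u\|R_u\|^2=1$, and put $R_\sigma=\sum_u\sigma_uR_u$. For every $\sigma$, let $P_i(\sigma)$ be a projection on $H_i$. Suppose that $\mathbb E\sum_u\|P_i(\sigma)R_u\|^2\le\beta\le1$ for all $i$. Then*
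$$\sum_{i\in N}\mathbb E\|P_i(\sigma)R_\sigma\|^2\le1+4k^2\sqrt\beta .$$

*Proof.* View $R=(R_u)$ as a unit vector in $H^m$. Let $Q_i$ be the operator on $H^m$ with blocks $A^i_{uv}=\mathbb E[\sigma_u\sigma_vP_i(\sigma)]$. For every $\xi\in H^m$ we have $\langle\xi,Q_i\xi\rangle=\mathbb E\|P_i(\sigma)\xi_\sigma\|^2$, so $0\preceq Q_i\preceq1$.

Write $Q_i=\bar P_i+Y_i$, where $\bar P_i$ consists of the diagonal blocks. Then $\|\bar P_iR\|^2\le\beta$. Bessel's inequality gives, for $h\in H$,
$$\sum_{u\ne v}\|A^i_{uv}h\|^2\le2\,\mathbb E\|P_i(\sigma)h\|^2 .$$
For $i\ne j$ the blocks are self-adjoint and commute. Summing over $u\ne v$ and $w\ne v$, Cauchy–Schwarz gives
$$\langle Y_iR,Y_jR\rangle=\sum\langle A^i_{vu}R_u,A^j_{vw}R_w\rangle=\sum\langle A^j_{vw}R_u,A^i_{vu}R_w\rangle\le2\beta .$$
Also $\langle\bar P_iR,\bar P_jR\rangle\ge0$. Hence
$$\langle Q_iR,Q_jR\rangle\le\langle Y_iR,Y_jR\rangle+\langle\bar P_iR,Q_jR\rangle+\langle Q_iR,\bar P_jR\rangle\le4\sqrt\beta .$$
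The sum $s=\sum_i\langle R,Q_iR\rangle$ therefore satisfies $s^2\le\|\sum_iQ_iR\|^2\le s+4k^2\sqrt\beta$. The claim follows. ∎

**Lemma A.2.** *Let $(T_y)_{y\in X}$ be vectors in $H$ of norm at most 1. Let $b\ge2^{-3\ell}$ and $m=c_0r$, where $c_0=(256k^5)^2$. Suppose that for all $y_1,\dots,y_m$, all signs $\sigma$ and every $j\in N$, there are projections $P_i$ of rank at most $r$ with*
$$\Big\|\prod_{i\ne j}(1-P_i)\,\frac1m\sum_u\sigma_uT_{y_u}\Big\|^2\le b .$$
*Then there are projections $E_i$ of rank $O(r\ell^2)$ such that $\|\prod_{i\in N}(1-E_i)T_y\|^2\le4kmb$ for every $y$.*

*Proof.* Start with $E_i=0$, and write $R_y=\prod_i(1-E_i)T_y$ as the $E_i$ grow. The vectors $R_y$ inherit the hypothesis: replace $P_i$ by the projection onto $(1-E_i)\operatorname{range}P_i$.

Put $c=1/(512k^4)$. Suppose that $M>4kmb$ bounds all $\|R_y\|^2$, and that $Y=\{y:\|R_y\|^2>(1-c)M\}$ is nonempty. We show how to shrink $Y$.

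Let $\rho_i(y)$ be the partial trace of $R_yR_y^\top$ onto $H_i$. Thus $\operatorname{tr}(P\rho_i(y))=\|PR_y\|^2$ for projections $P$, and $\|\rho_i(y)\|_F\le M$. Let $\rho_i$ be its average over $Y$. Independent sampling shows that some $y_1,\dots,y_m\in Y$ have averages $\hat\rho_i$ with
$$\|\hat\rho_i-\rho_i\|_F\le M\sqrt{k/m}\quad\text{for all }i.$$
Put $R_\sigma=\sum_u\sigma_uR_{y_u}$ and $W=\sum_u\|R_{y_u}\|^2\ge mM/2$.

For each $\sigma$, add up the ranges supplied by the hypothesis for the different $j$. This gives projections $P_i(\sigma)$ of rank at most $kr$ with
$$\sum_j\Big\|\prod_{i\ne j}(1-P_i(\sigma))R_\sigma\Big\|^2\le km^2b\le W/2 .$$
Commuting projections satisfy $\sum_iP_i+\sum_j\prod_{i\ne j}(1-P_i)\succeq2$, as one checks on $\{0,1\}^N$. Consequently $\sum_i\mathbb E\|P_i(\sigma)R_\sigma\|^2\ge3W/2$.

By Lemma A.1, there are $i$ and $\sigma$ such that $P=P_i(\sigma)$ satisfies $\sum_u\|PR_{y_u}\|^2\ge W/(64k^4)$. Hence $\operatorname{tr}(P\hat\rho_i)\ge4cM$, and
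$$\operatorname{tr}(P\rho_i)\ge4cM-\sqrt{kr}\,M\sqrt{k/m}=2cM .$$

Add the range of $P$ to that of $E_i$. No $\|R_y\|^2$ increases, and their average over $Y$ becomes at most $(1-2c)M$. So $Y$ shrinks by a factor $1-c$.

After $O(\ell)$ steps $Y$ is empty, and we replace $M$ by $(1-c)M$. Starting from $M=1$, there are $O(\ell)$ such phases. ∎

**Theorem A.3.** *Let $T$ be $(r,a)$-simple of order $2\le j\le k$. Let $\mu=\bigotimes_i\mu_i$ be a product distribution and $z$ any slot. There are projections $E_i$ on $L_2(\mu_i)$, for $i\ne z$, of rank $\tilde O(r)$ such that*
$$\Big\|\prod_{i\ne z}(1-E_i)T\Big\|_{L_2(\mu)}^2=\tilde O(r^{j-2}a).$$

*Proof.* For $j=2$, use the singular value decomposition. For $j>2$, let $T_y$ be $T$ with slot $z$ fixed to $y$. Every signed average of the $T_y$ is $(r,a)$-simple of order $j-1$. The induction hypothesis, applied once for each choice of omitted slot, supplies the hypothesis of Lemma A.2 with rank $\tilde O(r)$ and $b=\tilde O(r^{j-3}a)$. Average its conclusion over $y\sim\mu_z$. ∎

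## Appendix B. Learning the approximation

Here $k$ denotes the order of $T$. We first approximate $T$ under a public guess $\mu$. We then show that the approximation also works for the unknown distribution, outside a recognizable set of small $\mu$-measure. A *box* is a set $G=\prod_iG_i$.

**Lemma B.1.** *Let $0<\eta<1$ with $1/\eta=\tilde O(1)$. Let $\mu_1,\dots,\mu_k$ be known distributions of full support, and let $q_1,\dots,q_k$ be unknown distributions. From $\tilde O(r)$ samples of each $q_i$, one finds a tensor $L$ of slice rank $\tilde O(r)$ and a box $G$ such that*
$$\mu_i(X\setminus G_i)\le3^k\eta\quad\text{for all }i,\qquad \mathbb E_{\otimes q_i}\big[(T-L)^2\,\mathbb I_G\big]=\tilde O(r^{k-2}a).$$
*The failure probability is at most $2^{-c'\ell}$, for any prescribed constant $c'$.*

### B.1 The residual on a grid

Apply Theorem A.3 to $\mu$, with $E_z=0$. Put $R=\prod_i(1-E_i)T$ and $L=T-R$. Let $r_1=\tilde O(r)$ bound $r$ and all the ranks, so that $L$ has slice rank at most $kr_1$. For a large constant $c_1$, put
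$$m=\lceil c_1\ell r_1/\eta\rceil,\qquad \Theta=4^km^{2k-2}a .$$

Write $E_ig(x)=\mathbb E_{y\sim\mu_i}\kappa_i(x,y)g(y)$. Then $\|\kappa_i(x,\cdot)\|^2_{L_2(\mu_i)}=\kappa_i(x,x)$, and this has $\mu_i$-mean at most $r_1$. Initially set $G_i=\{x:\kappa_i(x,x)\le m\}$. This discards mass at most $\eta$, and $|R|\le(1+\sqrt m)^k$ on $G$.

A *grid* consists of a list of at most $m$ points of $G_i$ for each slot $i$. Repetitions are allowed.

**Claim B.2.** *On any grid, sum $R$ with independent signs over all but two lists. The resulting matrix has expected squared Frobenius distance at most $\Theta$ from rank $3r_1$.*

*Proof.* Applying $1-E_i$ and then contracting with $\sum_u\sigma_u\delta_{x_u}$ is the same as contracting with
$$\sum_u\sigma_u\delta_{x_u}-\mu_i\cdot\sum_u\sigma_u\kappa_i(x_u,\cdot).$$
The $\ell_1$ norm of this measure has second moment at most $\big(m+(\sum_u\kappa_i(x_u,x_u))^{1/2}\big)^2\le4m^2$. The projections in the two remaining slots change the matrix by rank at most $2r_1$. Simplicity of $T$, under the uniform distributions on those two lists, gives the bound $m^2(4m^2)^{k-2}a$. ∎

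**Claim B.3.** *Let $C$ be a nonempty set of slots, and take a grid whose lists in $C$ are indexed by $[m]$. Let $W(I)$ be the sum of $R^2$ over the cells whose $C$-indices all lie in $I$. Let $W_0$ be the sum over the cells whose $C$-indices are pairwise distinct. Then some $I$ with $|I|\ge3m/4$ satisfies*
$$W(I)=O(W_0+m\Theta/r_1).$$

*Proof.* Restrict the lists in $C$ to the current set $I$. For distinct $i,j\in C$, let $M$ be the random matrix of Claim B.2. Then $\mathbb E\|M\|_F^2=W(I)$. Moreover $d_u=\mathbb EM_{uu}^2$ is the sum of $R^2$ over the cells with index $u$ in both slots $i$ and $j$.

The sum $\sum_u|M_{uu}|$ is at most the nuclear norm of $M$, whose expectation is at most $\sqrt{3r_1W(I)}+\sqrt{m\Theta}$. By (F1),
$$\Big(\sum_u\sqrt{d_u}\Big)^2=O\big(r_1W(I)+m\Theta\big).$$
After removing the $s$ largest $d_u$, the others sum to at most $(\sum_u\sqrt{d_u})^2/s$.

Do this for every pair in $C$, with $s$ a large constant times $r_1$. This removes $O(r_1)$ indices and leaves a set $I'$ with
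$$W(I')\le W_0+\tfrac12W(I)+m\Theta/r_1 .$$
Since $W([m])\le2^{O(\ell)}$ and $\Theta\ge2^{-3\ell}$, it suffices to repeat $O(\ell)$ times. For large $c_1$, at most $m/4$ indices are removed. ∎

### B.2 Proof of Lemma B.1

For disjoint sets of slots $A,C$ and $x_C\in X^C$, define
$$N_{A,C}(x_C)=m^{k-|C|}\ \mathbb E\,[R^2\mathbb I_G](x_C,\cdot),$$
where slots $i\in A$ are drawn from $q_i$, and the other slots outside $C$ from $\mu_i$. These quantities can only decrease when $G$ shrinks.

We process the pairs $(A,C)$ with $C\ne\emptyset$, by increasing $|A|$ and then by decreasing $|C|$. We maintain $N_{A,C}\le\theta$ everywhere, for all processed pairs. Initially
$$\theta=m^{k-1}\|R\|^2_{L_2(\mu)}+\Theta/m .$$
Each step discards $\mu_i$-mass at most $\eta$ in each slot. It multiplies $\theta$ by $4K$, where $K=c_2(\eta^{-k}+m/r_1)=\tilde O(1)$ and $c_2$ is a large constant.

Consider the step for $(A,C)$, and write $N=N_{A,C}$. We have
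$$N_{A,\emptyset}\le m\theta.\tag{2}$$
For $A=\emptyset$ this follows from the initial value of $\theta$. Otherwise it follows from the processed pair $(A\setminus\{i\},\{i\})$, for any $i\in A$.

*Estimating $N$.* In each slot outside $C$, draw $m$ independent points from the distribution used in the definition of $N$. Let $V(x_C)$ be the sum of $[R^2\mathbb I_G](x_C,\cdot)$ over the resulting cells. Its mean is $N(x_C)$.

Group pairs of cells by the set $J$ of slots in which their indices agree. Pairs with $J=\emptyset$ are independent. The pairs with a given $J\ne\emptyset$ contribute at most $N(x_C)\max N_{A\setminus J,\,C\cup J}$ to the variance, and $(A\setminus J,C\cup J)$ has already been processed. Thus $\operatorname{Var}V\le2^k\theta N$, and Chebyshev's inequality gives
$$\Pr\big[\,|V-N|>\tfrac12\max(N,K\theta)\big]\le0.04.\tag{3}$$

The median $\hat N$ of $O(\ell)$ independent copies has this accuracy for all $x_C$ simultaneously, with the required probability. The known set $\{\hat N>2K\theta\}$ then contains $\{N>4K\theta\}$, and is contained in $\mathcal B=\{N>K\theta\}$.

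*Covering $\mathcal B$.* We claim that there are sets $Z_i$, for $i\in C$, with $\mu_i(Z_i)\le\eta$, such that every $x_C\in\mathcal B$ has some $x_i\in Z_i$.

Take a nonnegative measure on $\mathcal B$ of maximum mass, subject to its marginals being pointwise at most $\mu_i$. Let $Z_i$ be the set of points where the $i$-th constraint is tight. These sets cover $\mathcal B$ by maximality, and each $\mu_i(Z_i)$ is at most the mass. So it suffices to show that the mass is at most $\eta$.

Otherwise, normalizing gives a distribution $\nu$ on $\mathcal B$ with marginals at most $\mu_i/\eta$. Draw $m$ independent tuples $x_C^u\sim\nu$, and use their coordinates as the lists in $C$. Draw the other lists as above, dropping points outside $G_i$.

By (2), $\mathbb EW_0\le\eta^{-k}m\theta$. By (3), each $u$ satisfies $V(x_C^u)\ge K\theta/2$ with probability at least $0.96$. So there is an outcome in which $W_0\le4\eta^{-k}m\theta$ and at least $m/2$ indices satisfy this inequality.

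In that outcome, every $I$ with $|I|\ge3m/4$ has $W(I)\ge Km\theta/8$. But $\Theta\le m\theta$, so Claim B.3 gives such an $I$ with
$$W(I)=O\big((\eta^{-k}+m/r_1)\,m\theta\big).$$
This is a contradiction for large $c_2$.

*Completing the step.* The known set $\{\hat N>2K\theta\}$ therefore has such a cover too. Find one by exhaustive search and remove it from $G$. Afterwards $N_{A,C}\le4K\theta$ everywhere.

There are fewer than $3^k$ steps. At the end, (2) holds for $A=[k]$, which gives
$$\mathbb E_{\otimes q_i}[R^2\mathbb I_G]\le\theta/m^{k-1}=\tilde O(r^{k-2}a).\qquad∎$$

### B.3 Proof of Proposition 3.1

Every $q_i$ below is $p$ conditioned on a known set, so queries provide both its samples and the masses it gives to known sets.

*Making the discarded sets small under $q_i$.* Given $\gamma\le1/2$ with $1/\gamma=\tilde O(1)$, take $\eta=\gamma/(4\cdot3^k)$. Start with uniform $\mu_i$ and apply Lemma B.1.

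If $q_i(X\setminus G_i)>\gamma$ for some $i$, double $\mu_i$ on $X\setminus G_i$, normalize, and start again. This decreases $\mathrm{KL}(q_i\|\mu_i)$ by at least
$$\gamma\ln2-\ln(1+\gamma/4)\ge0.4\gamma .$$
Each divergence starts at no more than $\ln|X|$, so there are $O(\ell/\gamma)$ restarts. We obtain the conclusion of Lemma B.1 with $q_i(X\setminus G_i)\le\gamma$ for all $i$.

*Removing the discarded sets.* Suppose we have such a procedure that discards points only in slots $1,\dots,j$. We build one that discards points only in slots $1,\dots,j-1$.

Put $h=3\ell$ and $Z^0=X$. For $s=1,\dots,h$, run the procedure with parameter $\gamma/h$ and with $q_j(\cdot\mid Z^{s-1})$ in slot $j$. It returns $L^s$ and $G^s$. Put $Z^s=Z^{s-1}\setminus G_j^s$, and stop early if this set has mass zero. Return
$$L=\sum_sL^s\,\mathbb I[x_j\in Z^{s-1}\cap G^s_j],\qquad G_i=\bigcap_sG_i^s\quad(i<j).$$

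Each slot $i<j$ loses mass at most $\gamma$. Since $q_j(Z^s)\le2^{-s}$ and $|T|\le1$, the squared error is at most twice that of one call, plus $2^{-3\ell}$. The slice rank and the number of queries grow by a factor $h$.

Doing this for $j=k,\dots,1$, with all $q_i=p$ at the top level, proves the proposition. ∎

## Appendix C. Proof of Lemma 3.2

Put $D'=24\ell D$, and call $x$ *light* if $0<q(x)\le1/D'$. Suppose there are $s\ge8(r+1)$ light points. Call a vector $u\in[-1,1]^s$, indexed by them, *admissible* if at least $3s/4$ of its entries are $\pm1$ and
$$\sum_xu_x=0,\qquad\sum_xq(x)u_x\phi(x)=0\quad\text{for all }\phi\in\Phi.$$

Let $Q\succeq0$ have trace 1. Fewer than $s/8$ of its eigenvalues exceed $8/s$. Intersect the cube with the equations above and with the orthogonal complement of those eigenvectors. There are at most $s/4$ equations, so a vertex of this polytope is admissible. It satisfies $u^\top Qu\le8$.

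By the minimax theorem, some random admissible $u$ has $\mathbb Euu^\top\preceq8I$. Multiplying it by a random sign gives $\mathbb Eu=0$.

Replace $q(x)$ by $q(x)(1+u_x)$ on the light points. This is a martingale step that preserves all integrals of functions in $\Phi$. The conditional variance of the change in $q(g)$ is at most $8q(g^2)/D'$.

Because $\sum_xu_x=0$, at least $s/4$ entries equal $-1$, and those points disappear. After at most $3\ell$ steps there are fewer than $8(r+1)$ light points, and at most $D'$ other points in the support. Summing the variances finishes the proof. ∎

## Appendix D. The lower bound

We first show that a hard restriction can be described by few records.

**Lemma D.1.** *For every $d$ there is $m^*=\tilde O(d)$ with the following property. Suppose all restrictions by empirical distributions of at most $m^*$ records have rank-$d$ error at most $b$, where $b\ge2^{-3\ell}$. Then $a_{m^*}(f)=O(b)$.*

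*Proof.* Fix $\mu,\nu$, and make $q_3,\dots,q_k$ arbitrary one at a time. Let $T_y$ be the matrix obtained by putting $y$ in the current slot, with the other distributions fixed.

Suppose every average of at most $m=2c_0r$ of the $T_y$ has rank-$r$ error at most $b'$. Signed averages then have rank-$2r$ error at most $b'$. Lemma A.2 gives projections of rank $\tilde O(r)$ with $\|(1-E_1)(1-E_2)T_y\|^2\le4kmb'$ for all $y$.

For any distribution $q$, independent sampling now gives an empirical distribution $\hat q$ of $m$ points with
$$\|(1-E_1)(1-E_2)(T_q-T_{\hat q})\|^2\le4kb'.$$
Hence $T_q$ has rank-$\tilde O(r)$ error $O(b')$. Choose $m^*$ larger than all the ranks and sample sizes in these $k-2$ steps. ∎

Now take a DP protocol with $SD$ bits and MSE $\mathcal E$, where $\Lambda SD\le n$. Put $h=\lfloor S/2\rfloor$ and fix a record $x_0$.

**Separating the slots.** Suppose each of the first $h$ parties has a list of $d$ records, and let $q_1$ be their pooled distribution. Suppose all the other parties know lists with distributions $q_2,\dots,q_k$. Assume that all lists have length at most $n/(k^2S)$.

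By repeating their lists and padding with $x_0$, the parties can form datasets with distribution
$$\delta_{x_0}+\sum_ig_i\theta_i(q_i-\delta_{x_0}),\qquad g\in\{0,\dots,k\}^k,$$
for fixed numbers $\theta_i=\Omega(1)$. The value of $F$ at these distributions is a polynomial of degree at most $k$ in $g$. We also have the polarization identity
$$f(q_1,\dots,q_k)=\frac1{k!}\sum_{J\ne\emptyset}(-1)^{k-|J|}|J|^k\,F\Big(\frac1{|J|}\sum_{i\in J}q_i\Big).$$
By Lagrange interpolation, $f(q_1,\dots,q_k)$ is an affine combination of the values of $F$ on these $O(1)$ datasets, with coefficients $O(1)$. It can therefore be estimated with $O(SD)$ bits and MSE $O(\mathcal E+n^{-2})$.

**The privacy term.** Apply this representation to point masses at a minimizer and at a maximizer of $f$. It shows that $F$, and hence $U_f$, differs by $\Omega(1)$ on some two datasets. So $U_f$ differs by $\Omega(1/n)$ on two adjacent datasets. DP bounds the total variation distance between their outputs away from 1. This gives $\mathcal E=\Omega(n^{-2})$.

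**A hard submatrix.** Let $d=c_3\ell^2D$ for a large constant $c_3$. If $a_{\Lambda D}(f)=O(2^{-3\ell})$, the privacy term already proves the theorem. Otherwise, Lemma D.1 gives a restriction $M$ by lists of length $\tilde O(D)$, and distributions $\mu,\nu$, with rank-$d$ error
$$b=\Omega(a_{\Lambda D}(f)),\qquad b\ge2^{-3\ell}.$$

Let $\tau_i$ be the singular values of $M$ on $L_2(\mu)\otimes L_2(\nu)$. Draw $d$ rows $x_u\sim\mu$ and $d$ columns $y_v\sim\nu$. By the Cauchy–Binet formula, the submatrix $A$ satisfies
$$\mathbb E\det(A)^2=d!\sum_{i_1,\dots,i_d\text{ distinct}}\tau_{i_1}^2\cdots\tau_{i_d}^2\ \ge\ d!\,b^d\ \ge\ (db/e)^d .$$
Fix a submatrix that attains this bound. Its singular values are at most $d$, so $\Omega(d/\ell)$ of their squares are at least $db/(2e)$.

The matrix $A'_{uv}=M(\delta_{x_u}-\delta_{x_0},\,\delta_{y_v}-\delta_{x_0})$ differs from $A$ by rank at most 2. It therefore has $d'=\Omega(d/\ell)$ such singular values.

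**Hard inputs.** Take independent uniform $z_1,\dots,z_h,w\in\{\pm1\}^d$. Entry $u$ in the list of party $s\le h$ is $x_u$ if $z_{su}=1$, and $x_0$ otherwise. The list for $q_2$ is built in the same way from $w$ and the columns. The remaining lists are those defining $M$. Then
$$f(q_1,\dots,q_k)=\frac1{4hd^2}\sum_{s\le h}z_s^\top(A'w+v_0)+\varphi(w)$$
for a fixed vector $v_0$ and a function $\varphi$.

Fix the coins of the simulated protocol, and let $\Pi_s$ be the local transcript of party $s$. Given $w$ and all the transcripts, the $z_s$ are independent, and $z_s$ is uniform on a set determined by $\Pi_s$. Let $\Sigma_s$ and $\Gamma_s$ be the covariances of $z_s$ and of $w$ given $\Pi_s$. The MSE is at least the expected conditional variance, which is
$$\frac1{16h^2d^4}\sum_s\mathbb E\,(A'w+v_0)^\top\Sigma_s(A'w+v_0)\ \ge\ \frac1{16h^2d^4}\sum_s\mathbb E\operatorname{tr}(\Sigma_sA'\Gamma_sA'^\top).\tag{4}$$

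Suppose a distribution on $\{\pm1\}^d$ has entropy $d-\Delta$ and has $r$ covariance eigenvalues below $1/8$. By Markov's inequality, half of its mass lies in a set of the form in (F2), of uniform measure at most $2e^{-\Omega(r)}$. Hence $r=O(\Delta+1)$.

At least half of the parties $s\le h$ exchange $O(D)$ bits in expectation. For them $\Pi_s$ has entropy $O(D\ell)$, including addresses. So with probability at least $1/2$, conditioning on $\Pi_s$ lowers the entropies of both $z_s$ and $w$ by only $O(D\ell)$.

For large $c_3$, both $\Sigma_s$ and $\Gamma_s$ then have at most $d'/3$ eigenvalues below $1/8$. Projecting out these eigenvectors and using interlacing gives
$$\operatorname{tr}(\Sigma_sA'\Gamma_sA'^\top)\ge\frac1{64}\cdot\frac{d'}3\cdot\frac{db}{2e}.$$
By (4),
$$\mathcal E+n^{-2}=\Omega\Big(\frac b{S d^2\ell}\Big)=\tilde\Omega\Big(\frac{a_{\Lambda D}(f)}{SD^2}\Big).$$
Together with the privacy term, this completes the proof of Theorem 1.1. ∎

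## Appendix E. The examples

We assume $|X|\ge4n$, and $u\ge4n$ for rank kernels. The estimates below hold for $2\le D\le n/2$.

**Worst kernel.** Always $a_D\le1$. Let $f$ be the average, over pairs of arguments, of the inner product modulo 2 on a Boolean cube. Each restriction is a constant multiple of a Hadamard matrix plus a matrix of rank at most 2. Hence $a_D=\Omega(1)$.

**Rank kernels.** By dyadic decomposition, a comparison on $[u]$ is an inner product $\langle\phi(x),\psi(y)\rangle$ of vectors of squared norm $O(\ell)$. Taking sums, products and averages, every restriction has such a factorization with norms $\tilde O(1)$. Its nuclear norm under any $\mu\times\nu$ is then $\tilde O(1)$, so $a_D=\tilde O(1/D)$.

Conversely, adjacent transpositions connect all orders without ties. So the value of $f$ changes when some two arguments swap in one coordinate. Fix everything else, and let these two values range over $2D$ interleaved positions each.

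The resulting matrix is a constant matrix plus a nonzero multiple of the triangular all-ones matrix. All singular values of the latter are at least $1/2$. Uniform distributions give $a_D=\Omega(1/D)$.

**Collisions.** A restriction of $\mathbb I[x_1=\dots=x_k]$ is diagonal, with entries $\prod_{i\ge3}q_i(x)$. At most $D$ points have mass above $k/D$ under one of $\mu,\nu,q_3,\dots,q_k$. Keeping these diagonal entries leaves error at most $(k/D)^{2k-3}$. Uniform distributions on $2D$ points give the matching lower bound.

## References

1. Q. Sinh, J. Ramon. Accurate, private, secure, federated U-statistics with higher degree. arXiv:2603.01986, 2026.
2. G. Blom. Some properties of incomplete U-statistics. *Biometrika*, 1976.
3. J. Bell, A. Bellet, A. Gascón, T. Kulkarni. Private protocols for U-statistics in the local model and beyond. AISTATS 2020.
4. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. On computing pairwise statistics with local differential privacy. arXiv:2406.16305.
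5. P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
6. D. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. STOC 2012. See also D. Woodruff, S. Xie, S. Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.
7. T. Tao. A symmetric formulation of the Croot–Lev–Pach–Ellenberg–Gijswijt capset bound. Blog post, 2016.
8. H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.
9. M. Tomamichel, S. Fehr, J. Kaniewski, S. Wehner. A monogamy-of-entanglement game with applications to device-independent quantum cryptography. *New J. Phys.*, 2013.
10. T.-C. Lin, I. Kim, M.-H. Hsieh. A new operator extension of strong subadditivity of quantum entropy. *Lett. Math. Phys.*, 2023.
11. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
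12. J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
13. N. Bansal. On a generalization of iterated and randomized rounding. STOC 2019.
14. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
15. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
16. C. Gentry. Fully homomorphic encryption using ideal lattices. STOC 2009.
17. L. Ducas, D. Stehlé. Sanitization of FHE ciphertexts. EUROCRYPT 2016.
18. O. Goldreich, S. Micali, A. Wigderson. How to play any mental game. STOC 1987.
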